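# A REFLECTION PROOF OF THE NEAR-GLS COVARIANCE BOUND FOR VIRTUAL-TRANSITION TD LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear temporal-difference (TD) learning with a reversible virtual transition is a form of weighted least squares. The main theorem of Anonymous (2026) states that a relative weighting error $\eta$ inflates its covariance by at most $1/(1-\eta^2)$ over generalized least squares (GLS). The standard route to this bound is the matrix Kantorovich inequality. We prove the full theorem directly from the normal equations. Two estimators placed symmetrically about TD have the same covariance under the noise model for which TD is optimal. Applying one half of the hypothesis to each of them gives the sharp constant. The proof uses no eigenvalues, matrix square roots, or inequality of Kantorovich or Cauchy–Schwarz type. Its only auxiliary inequality is that matrix inversion reverses order, which takes one line to prove.

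## 1 INTRODUCTION

Regression with correlated errors calls for inverse-covariance weights, which are seldom known exactly. Anonymous (2026) meets this problem when training autoregressive PDE models by TD learning, where a rule for pairing examples determines the weights. Theorem 4.2 of that paper bounds the cost of an imperfect match and underlies its linear rollout guarantee.

The usual proof treats the two sides of this theorem separately. The lower bound is the Gauss–Markov theorem, which follows from an orthogonality property of GLS. The upper bound is a matrix Kantorovich inequality, which takes two further matrix inequalities to prove.

We obtain both sides from the orthogonality property. TD is itself a GLS estimator for a different covariance, so the property can be used twice. This has two benefits.

First, the upper bound reduces to one displayed chain, (9), whose only inequalities are the two halves of the inverted hypothesis.

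Second, the slack in the bound is a sum of two explicit terms, one for each half, so the equality cases can be read off.

## 2 Background and related work

We recall the TD estimator and then review the known arguments for bounding its inefficiency.

### 2.1 TD learning as weighted least squares

Pan et al. (2025) treat $n$ training examples as the states of a Markov reward process. Take a row-stochastic matrix $P$, a stationary distribution $d$ with positive entries, and a discount $\gamma\in[0,1)$. Put

$$D=\operatorname{diag}(d),\qquad S_P=D(I_n-\gamma P).$$

For features $X$ and targets $Y$, the linear TD fixed point solves $X^\top S_P(XW^\top-Y)=0$. Detailed balance, $DP=P^\top D$, makes $S_P$ symmetric. When $S_P$ is also positive definite, this is the GLS equation for the *working covariance* $S_P^{-1}$.

### 2.2 Efficiency under misspecified weights

**Kantorovich inequalities.** Bounds of this kind for weighted least squares are classical (Golub, 1963), and the Kantorovich inequality in the positive-semidefinite order is due to Marshall & Olkin (1990). The shortest earlier proof we know is the *chord proof*. It bounds a convex function of a matrix by its chord over the spectrum, compresses to a subspace, and applies a second inequality to the compressed matrix. Lin (2013, Section 2) presents one version, and Anonymous (2026) uses another. Bourin (2006, Lemmas 2.2–2.4) instead reduces to two dimensions, maximizes a scalar function, and lifts the result to operators.

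**Wielandt inequalities.** Wielandt's inequality bounds the cosine, in one inner product, of two vectors that are orthogonal in another (Wielandt, 1953). Wang & Ip (1999) and Bhatia & Davis (2000) give matrix versions, and its equivalence with Kantorovich's inequality is known. Bartmann & Bloomfield (1981) relate least-squares inefficiency to canonical correlations. Haberman (1975) bounds the difference between the least-squares and Gauss–Markov estimators, as well as their relative efficiency. In each fixed direction, the upper bound below is an instance of Wielandt's inequality, although we do not assume it.

**Orthogonality and polarization.** Both of our ingredients are old. A best linear unbiased estimator is uncorrelated with every linear unbiased estimator of zero (Rao, 1973). Testing a two-sided quadratic bound on a sum and a difference is the polarization device, used for example by Candès (2008, Lemma 2.1). Such sums and differences also describe the equality cases of Wielandt's inequality in Lin & Sinnamon (2012), who prove the inequality by planar diagonalization and a monotonicity argument.

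Our contribution is to apply this device to the estimator matrices themselves, with a fixed coefficient that yields the sharp matrix bound in one step.

## 3 Statistical efficiency by reflection

### 3.1 The near-GLS bound

**Assumption 3.1 (Linear model with separable noise).** We observe $Y=XW_\star^\top+E\in\mathbb R^{n\times q}$, where $X\in\mathbb R^{n\times p}$ has rank $p$. Given $X$, the quantities $W_\star,P,d,\gamma$ and the matrices $C\succ0$, $\Omega\succeq0$ are deterministic, and

$$\mathbb E[E\mid X]=0,\qquad \operatorname{Cov}(E_{:a},E_{:b}\mid X)=\Omega_{ab}C\quad(1\le a,b\le q).$$

The TD and GLS estimator matrices are

$$L_P=(X^\top S_PX)^{-1}X^\top S_P,\qquad L_{\rm GLS}=(X^\top C^{-1}X)^{-1}X^\top C^{-1}.$$

For $\nu\in\{P,{\rm GLS}\}$, set $\widehat W_\nu^\top=L_\nu Y$ and $\Sigma_\nu=\operatorname{Cov}(\operatorname{vec}(\widehat W_\nu^\top-W_\star^\top)\mid X)$, where $\operatorname{vec}$ stacks columns.

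**Theorem 3.2 (Anonymous, 2026, Theorem 4.2).** *Let Assumption 3.1 and detailed balance hold, and let $c>0$ and $\eta\in[0,1)$ satisfy*

$$(1-\eta)cC^{-1}\preceq S_P\preceq(1+\eta)cC^{-1}.\tag{1}$$

*Then*

$$\Sigma_{\rm GLS}\preceq\Sigma_P\preceq\frac{1}{1-\eta^2}\Sigma_{\rm GLS},\tag{2}$$

*and each $x\in\mathbb R^p$ satisfies*

$$\mathbb E\big[\|(\widehat W_P-W_\star)x\|_2^2\mid X\big]\le\frac{1}{1-\eta^2}\,\mathbb E\big[\|(\widehat W_{\rm GLS}-W_\star)x\|_2^2\mid X\big].\tag{3}$$

*In (3), $x$ may also be random, provided that, given $X$, it is independent of $E$ and has a finite second moment.*

Appendix A gives the complete proof. To see the idea, consider the line of unbiased estimators $L_P+t(L_P-L_{\rm GLS})$. Their true variance is a parabola in $t$ with its vertex at GLS. Their variance under the working covariance is a parabola with its vertex at TD, so it is unchanged by the reflection $t\mapsto-t$. Hypothesis (1) keeps the two parabolas close, up to scale. Comparing them at $t=\pm1/\eta$ gives (2).

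### 3.2 Comparison with the chord proof

In the form used by Anonymous (2026), the chord proof sets

$$B=C^{1/2}S_PC^{1/2},\qquad U=C^{-1/2}X(X^\top C^{-1}X)^{-1/2},\qquad A=U^\top BU.$$

With $a=(1-\eta)c$ and $b=(1+\eta)c$, it establishes

$$B^2\preceq(a+b)B-abI_n,\qquad (a+b)A-abI_p\preceq\frac{(a+b)^2}{4ab}A^2.\tag{4}$$

It then compresses the first inequality, combines it with the second, and returns to the original coordinates. Table 1 compares the two arguments.

Table 1: Ingredients of the two proofs. Both end with the same passage from a matrix bound to (2) and (3).

| Step | Chord proof | Reflection proof |
|---|---|---|
| Change of coordinates | Two matrix square roots | None |
| Use of hypothesis (1) | Multiply its two halves, using the spectral theorem | Invert each half |
| Further inequality | Quadratic bound for the compression $A$ | None |
| Gauss–Markov orthogonality | Separate argument for the lower bound | Gives both bounds |

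The square roots can be removed from the chord proof by rewriting it, but the two successive estimates in (4) remain. The reflection proof uses neither of them.

## 4 Conclusion

The near-GLS bound follows from the normal equations of the two estimators and one reflection. The hypotheses and constant are those of the original theorem, including singular $\Omega$ and random test features.

**Limitations and future directions.** The underlying inequality is classical and its standard proof is already short, so the saving is mainly in the steps and tools required. We have not seen this arrangement before, but cannot exclude that it appears in the large literature on Kantorovich inequalities. The reflection needs a symmetric $S_P$, so non-reversible transitions call for a modified argument.

## A Theoretical Results and Proofs

### A.1 The matrix comparison

Write $V_\nu=L_\nu CL_\nu^\top$ for $\nu\in\{P,{\rm GLS}\}$.

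**Proposition A.1 (Two-sided matrix bound).** *If $X$ has full column rank, $C\succ0$, and $S_P$ is any symmetric matrix satisfying (1), then*

$$V_{\rm GLS}\preceq V_P\preceq\frac{1}{1-\eta^2}V_{\rm GLS}.\tag{5}$$

*Proof.* By (1), $S_P\succ0$, so $L_P$ is well defined. Rescaling $S_P$ does not change $L_P$, so take $c=1$. If $\eta=0$, the two estimators coincide, so take $\eta>0$.

Inversion reverses the order of positive-definite matrices, because $v^\top M^{-1}v=\max_w(2v^\top w-w^\top Mw)$. Hence (1) gives

$$\frac{C}{1+\eta}\preceq S_P^{-1}\preceq\frac{C}{1-\eta}.\tag{6}$$

**Orthogonality.** Let $R=L_P-L_{\rm GLS}$ and $Q=RCR^\top\succeq0$. Since $L_PX=L_{\rm GLS}X=I_p$, we have $RX=0$. Therefore

$$RCL_{\rm GLS}^\top=RX(X^\top C^{-1}X)^{-1}=0,\qquad RS_P^{-1}L_P^\top=RX(X^\top S_PX)^{-1}=0.\tag{7}$$

The first identity gives $V_P=V_{\rm GLS}+Q$, which proves the lower bound.

**Reflection.** Put

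$$K_\pm=\eta L_P\pm R=\eta L_{\rm GLS}\pm(1\pm\eta)R.$$

Expand the first expression against $S_P^{-1}$ and the second against $C$. The cross terms vanish by (7), leaving

$$K_+S_P^{-1}K_+^\top=K_-S_P^{-1}K_-^\top,\qquad K_\pm CK_\pm^\top=\eta^2V_{\rm GLS}+(1\pm\eta)^2Q.\tag{8}$$

Apply the left half of (6) to $K_+$ and the right half to $K_-$:

$$\frac{\eta^2}{1+\eta}V_{\rm GLS}+(1+\eta)Q\;\preceq\;K_+S_P^{-1}K_+^\top\;=\;K_-S_P^{-1}K_-^\top\;\preceq\;\frac{\eta^2}{1-\eta}V_{\rm GLS}+(1-\eta)Q.\tag{9}$$

Collecting terms and dividing by $2\eta$ gives $Q\preceq\frac{\eta^2}{1-\eta^2}V_{\rm GLS}$. Adding $V_{\rm GLS}$ proves the upper bound. □

### A.2 From the matrix comparison to covariance and risk

*Proof of Theorem 3.2.* Detailed balance makes $S_P$ symmetric, so (5) holds. Since $L_\nu X=I_p$, the estimation error is $\widehat W_\nu^\top-W_\star^\top=L_\nu E$. Given $X$, its columns have mean zero and cross-covariances $\Omega_{ab}V_\nu$. Thus

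$$\Sigma_\nu=\Omega\otimes V_\nu,\qquad \mathbb E\big[\|(\widehat W_\nu-W_\star)x\|_2^2\mid X\big]=\operatorname{tr}(\Omega)\,x^\top V_\nu x.\tag{10}$$

A Kronecker product of positive-semidefinite matrices is positive semidefinite, and $\operatorname{tr}(\Omega)\ge0$. So (5) gives (2) and (3).

For random $x$, conditional independence gives the second formula in (10) conditionally on $(X,x)$. Averaging over $x$ preserves the inequality, and the moment assumption makes both sides finite. □

**Remark A.2 (Exact slack and equality).** For $c=1$ and $\eta>0$, adding the two gaps in (9) gives

$$2\eta\Big(\frac{V_{\rm GLS}}{1-\eta^2}-V_P\Big)=K_+\Big(S_P^{-1}-\frac{C}{1+\eta}\Big)K_+^\top+K_-\Big(\frac{C}{1-\eta}-S_P^{-1}\Big)K_-^\top .$$

Both middle factors on the right are positive semidefinite by (6). The upper bound in (5) is therefore attained in a direction $x$ exactly when $S_PCK_\pm^\top x=(1\pm\eta)K_\pm^\top x$ for both signs.
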